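# A Short Termination Proof for a Proximal Bundle Method in Nonsmooth DC Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joki, Bagirov, Karmitsa and Mäkelä proved that their proximal bundle method PBDC, applied to a difference of two finite convex functions, stops after finitely many steps at an approximately ε-critical point. They assume that the initial level set is compact and that Lipschitz constants of both components are known on its ε-neighborhood. We give a short, self-contained proof of this theorem for the same algorithm under the same assumptions. The key observation is that the deletion rule of the method never removes an active cutting plane. As a result, the approximate stopping test succeeds the first time it is made, and the remaining steps can be counted directly. The proof uses no limits or subsequences and gives explicit iteration bounds.

**Keywords:** Nonsmooth optimization, DC functions, Proximal bundle methods, Cutting planes, Finite termination

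## 1 Introduction

Consider the unconstrained DC (difference of convex) problem

$$\begin{cases} \text{minimize} & f(x)=f_1(x)-f_2(x) \\ \text{subject to} & x \in \mathbb{R}^n, \end{cases}$$

where $f_1,f_2:\mathbb{R}^n\to\mathbb{R}$ are convex and possibly nonsmooth. The method PBDC of Joki, Bagirov, Karmitsa and Mäkelä [8] keeps a cutting plane model of each component and minimizes the difference of the two models plus a proximal term. Suppose that the initial level set is compact and that Lipschitz constants of $f_1$ and $f_2$ on its $\varepsilon$-neighborhood are supplied. The main result of [8], Theorem 5.8, states that PBDC then stops at a point where the $\varepsilon$-subdifferentials of the components are within a prescribed distance $\delta$ of each other.

The proof in [8] adapts arguments of Fuduli, Gaudioso, Giallombardo and Nurminski [2, 3, 4]. The method was later treated in a journal article [9] and a book chapter [7]. We have not consulted the full texts of these two versions, and our statements and comparisons refer to [8]. Other DC bundle methods are analyzed in [5, 10, 12]. They have different subproblems or control rules, so their convergence theorems do not cover PBDC.

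The obstacle in analyzing PBDC is that it can discard information. When the search direction is short, the method deletes all cutting planes with linearization error above $\varepsilon$ and tests for criticality. If the test fails, it continues with the reduced model and a newly chosen proximity parameter. In [8], one asymptotic argument shows that such failures are finite in number. A second one, using nested subsequences, excludes an infinite run of null steps.

Our proof rests on the fact that **the test never fails** (Lemma 5.2). It is already noted in [8, Section 4] that the test succeeds when nothing is deleted. Only the planes active at the search direction are needed for this, and evaluating such a plane at twice the search direction shows that it survives the deletion. We know of no earlier statement of this property of PBDC.

It follows that, while the iteration point is fixed, the model of $f_1$ only grows and the proximity parameter only decreases. Null steps can then be counted by the classical separation argument for cutting plane methods, which goes back to Cheney and Goldstein [1] and Kelley [11]. A recent bound on the number of cuts in global DC optimization with a smooth first component is given by Pirani [13, Section 7]. The count of serious steps is the usual one. The elementary model inequalities we need also occur in [8, Lemmas 3.2, 5.2 and 5.4], and each is derived where it is used.

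Section 2 lists the facts we take from convex analysis. Sections 3 and 4 restate the model and the algorithm. Section 5 contains the proof, and Section 6 compares it with the original.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean. For a convex function $h:\mathbb{R}^n\to\mathbb{R}$ and $\varepsilon\ge0$, the *$\varepsilon$-subdifferential* of $h$ at $x$ is the convex set

$$\partial_\varepsilon h(x)=\{\xi\in\mathbb{R}^n \mid \xi^Tu-\varepsilon\le h(x+u)-h(x)\ \text{ for all } u\in\mathbb{R}^n\}.$$

The elements of $\partial h(x)=\partial_0h(x)$ are the *subgradients* of $h$ at $x$. We use three textbook facts.

- **F1** The function $h$ is continuous and has a subgradient at every point. Its subgradients are uniformly bounded on each compact set [14, Corollary 10.1.1, Theorems 23.4 and 24.7].
- **F2** If $h$ is $L$-Lipschitz on a ball centered at $x$, then $\|\xi\|\le L$ for all $\xi\in\partial h(x)$. (Take $u=s\xi$ with small $s>0$ in the definition.)
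- **F3** Let $\varphi$ be the maximum of finitely many affine functions, and let $q$ be convex and differentiable. If $d$ minimizes $\varphi+q$ on $\mathbb{R}^n$, then $-\nabla q(d)$ is a convex combination of the gradients of those affine functions that attain the maximum at $d$ [6, Section VI.4].

## 3 Cutting plane model

Let $x$ be the current iteration point, and let $g_i\in\partial f_i(x)$, $i=1,2$, be the subgradients computed there. A subgradient $\xi\in\partial f_i(y)$ at any point $y$ defines a *cut* $(\xi,\alpha)$ of $f_i$ with *linearization error*

$$\alpha=f_i(x)-f_i(y)-\xi^T(x-y)\ge0 .$$

The *bundle* $\mathcal B_i$ is a finite set of cuts of $f_i$ that contains $(g_i,0)$. Put

$$\varphi_i(u)=\max_{(\xi,\alpha)\in\mathcal B_i}\{\xi^Tu-\alpha\},\qquad \Delta(u)=\varphi_1(u)-\varphi_2(u).$$

In the notation of [8], $\varphi_1=\Delta_1$ and $\varphi_2=-\Delta_2$. A cut is *active* at $u$ if it attains the maximum defining $\varphi_i(u)$. The subgradient inequality and the presence of $(g_i,0)$ give

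$$g_i^Tu\le\varphi_i(u)\le f_i(x+u)-f_i(x)\qquad\text{for all }u\in\mathbb{R}^n. \tag{1}$$

For a proximity parameter $t>0$, the *search direction* $d$ is any global minimizer of the continuous and coercive function

$$P(u)=\Delta(u)+\frac{\|u\|^2}{2t}.$$

Since $P(d)\le P(0)=0$, we have

$$\Delta(d)\le-\frac{\|d\|^2}{2t}. \tag{2}$$

## 4 Minimization algorithm

We now restate Algorithms 4.1 and 4.2 of [8]. Their data are a starting point $x_0$, tolerances $\delta,\varepsilon>0$, parameters $m,r\in(0,1)$ and $R>1$, and constants $L_1,L_2>0$. Put

$$\varepsilon_1=\frac{\varepsilon}{2\max\{L_1,L_2,1/2\}},\qquad\text{so that}\qquad \varepsilon_1\le\varepsilon\quad\text{and}\quad 2L_i\varepsilon_1\le\varepsilon .$$

The number $G$ below is written $\|\xi_1(x_k)\|+\|\xi_{2,\max}\|$ in [8].

**ALGORITHM 4.1.** Main iteration at $x=x_k$

**Step 0.** If $\|g_1-g_2\|<\delta$, STOP.

**Step 1.** Put $G=\|g_1\|+\max\{\|\xi\|\mid(\xi,\alpha)\in\mathcal B_2\}$ and

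$$t_{\min}=\frac{r\varepsilon_1}{2G},\qquad \theta=r\,t_{\min}\,\delta. \tag{3}$$

Put $t_{\max}=R\,t_{\min}$ and choose $t\in[t_{\min},t_{\max}]$.

**Step 2.** Compute a search direction $d$. Continue with Step 3 if $\|d\|<\theta$, and with Step 4 otherwise.

**Step 3.** Delete from both bundles all cuts with $\alpha>\varepsilon$. Let $C_i$ be the convex hull of the subgradients left in $\mathcal B_i$, and find $\xi_i^*\in C_i$ minimizing $\|\xi_1^*-\xi_2^*\|$. If $\|\xi_1^*-\xi_2^*\|<\delta$, STOP. Otherwise replace $t_{\max}$ by $t_{\max}-r(t_{\max}-t_{\min})$, choose $t\in[t_{\min},t_{\max}]$ and return to Step 2.

**Step 4.** Put $y=x+d$. If $f(y)-f(x)\le m\Delta(d)$, end the main iteration with $x_{k+1}=y$ (*serious step*).

**Step 5.** Compute $\xi_i\in\partial f_i(y)$ for $i=1,2$.

- (a) If $f(y)>f(x_0)$ and $\|d\|>\varepsilon_1$, replace $t$ by $t-r(t-t_{\min})$ and return to Step 2 (*reduction step*).
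- (b) Otherwise add the cut of $\xi_1$ to $\mathcal B_1$ and, if $\varphi_2(d)\le0$, add the cut of $\xi_2$ to $\mathcal B_2$ (*null step*).

**Step 6.** Replace $G$ by $\max\{G,\|g_1\|+\|\xi_2\|\}$, recompute $t_{\min}$ and $\theta$ from (3), and return to Step 2.

**ALGORITHM 4.2.** PBDC

Start at $x_0$ with $\mathcal B_i=\{(g_i,0)\}$, and repeat Algorithm 4.1 until a STOP occurs. After each serious step, keep an arbitrary subset of each bundle and recompute its linearization errors at $x_{k+1}$. Then compute new subgradients $g_i\in\partial f_i(x_{k+1})$ and add $(g_i,0)$ to $\mathcal B_i$.

As in [8], a cut added to $\mathcal B_2$ may overwrite any cut other than $(g_2,0)$. During a main iteration, cuts leave $\mathcal B_1$ only at Step 3. The variant with aggregation and a bounded $\mathcal B_1$, used in the experiments of [8], is not part of the theorem there or here.

## 5 Convergence

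Besides the finiteness of $f_1$ and $f_2$, the hypotheses of [8] are the following.

- **A1** The level set $\mathcal F_0=\{z\mid f(z)\le f(x_0)\}$ is compact.
- **A2** For $i=1,2$, the function $f_i$ is $L_i$-Lipschitz on $\mathcal F_\varepsilon=\{z\mid\operatorname{dist}(z,\mathcal F_0)\le\varepsilon\}$.

They are in force throughout this section. Let $D$ be the diameter of the compact set $\mathcal F_\varepsilon$. By F1, some $M>0$ bounds the norms of all subgradients of $f_1$ and $f_2$ at points of $\mathcal F_\varepsilon$. (The constants $L_i$ need not do so at boundary points.) Define

$$\tau=\frac{r\varepsilon_1}{4M},\qquad T=\frac{Rr\varepsilon_1}{2\delta},\qquad \eta=\frac{(r\tau\delta)^2}{2T}.$$

**REMARK 5.1.** Once Step 0 is passed, $G\ge\|g_1\|+\|g_2\|\ge\delta$. Within a main iteration, $t_{\min}$ and $t_{\max}$ never increase, and every update preserves $0<t_{\min}\le t\le t_{\max}$.

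By (2), serious steps do not increase $f$, so all iteration points lie in $\mathcal F_0$. The point $y$ of a null step lies in $\mathcal F_0$ or within distance $\varepsilon_1$ of $x$, and hence in $\mathcal F_\varepsilon$. Therefore $G\le2M$. Inserting $\delta\le G\le 2M$ into (3) gives

$$\tau\le t_{\min}\le t\le T,\qquad r\tau\delta\le\theta\le\varepsilon_1/2. \tag{4}$$

In particular, by (2),

$$\Delta(d)\le-\eta\qquad\text{whenever }\|d\|\ge\theta. \tag{5}$$

The next lemma is the only place where A2 is used.

**LEMMA 5.2.** *Under A1 and A2, if Algorithm 4.1 enters Step 3, then it stops there.*

*Proof.* Let $\mathcal B_i$ and $\varphi_i$ refer to the bundles before the deletion. The ball of radius $\varepsilon$ about $x$ lies in $\mathcal F_\varepsilon$, so $f_i$ is $L_i$-Lipschitz on it, and $\|g_i\|\le L_i$ by F2. This ball contains $x+2d$, because $\|d\|<\theta\le\varepsilon_1/2$. If $(\xi,\alpha)\in\mathcal B_i$ is active at $d$, then (1) gives

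$$\begin{aligned}\alpha&=(2\xi^Td-\alpha)-2(\xi^Td-\alpha)\le\varphi_i(2d)-2\varphi_i(d)\\ &\le f_i(x+2d)-f_i(x)-2g_i^Td\le4L_i\|d\|\le 2L_i\varepsilon_1\le\varepsilon .\end{aligned}$$

Thus no cut active at $d$ is deleted.

Now take $(\zeta,\beta)\in\mathcal B_2$ active at $d$, so that $\zeta\in C_2$. The function

$$u\mapsto\varphi_1(u)-(\zeta^Tu-\beta)+\frac{\|u\|^2}{2t}$$

is at least $P$ everywhere and equals $P$ at $d$. Hence $d$ minimizes it. By F3, $\zeta-d/t$ is a convex combination of the subgradients of the cuts in $\mathcal B_1$ active at $d$, so $\zeta-d/t\in C_1$. Consequently

$$\|\xi_1^*-\xi_2^*\|\le\frac{\|d\|}{t}<\frac{\theta}{t_{\min}}=r\delta<\delta. \qquad\square$$

It remains to count the reduction, null and serious steps.

**THEOREM 5.3.** *Under A1 and A2, every main iteration is finite. It makes at most $T/((1-r)\tau)$ reduction steps and at most $(1+2D/\rho)^n$ null steps, where $\rho=(1-m)\eta/(2M)$.*

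*Proof.* By Lemma 5.2, every return to Step 2 follows a reduction step or a null step. So, until the main iteration ends, no cut leaves $\mathcal B_1$ and only reduction steps change $t$.

*Reduction steps.* Linearization errors are nonnegative, so $\varphi_2(d)\le(G-\|g_1\|)\|d\|$. With (1) and (2), this gives

$$-G\|d\|\le\Delta(d)\le-\frac{\|d\|^2}{2t}.$$

At a reduction step $\|d\|>\varepsilon_1$, and hence $t>\varepsilon_1/(2G)=t_{\min}/r$. The step therefore lowers $t$ by $r(t-t_{\min})>(1-r)t_{\min}\ge(1-r)\tau$. Since $t$ stays in $(0,T]$, the first bound follows.

*Null steps.* Consider a null step at $y=x+d$ with subgradient $\xi_1\in\partial f_1(y)$. Using in turn (1) for $f_2$, the failure of the test in Step 4, and (5), we get

$$f_1(y)-f_1(x)-\varphi_1(d)\ge f(y)-f(x)-\Delta(d)>-(1-m)\Delta(d)\ge(1-m)\eta .$$

Suppose that an earlier null step of the same main iteration added the cut of $\xi_1'\in\partial f_1(y')$. That cut is still in $\mathcal B_1$, so

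$$\begin{aligned}f_1(y)-f_1(x)-\varphi_1(d)&\le f_1(y)-f_1(y')-(\xi_1')^T(y-y')\\&\le(\xi_1-\xi_1')^T(y-y')\le2M\|y-y'\|.\end{aligned}$$

Hence $\|y-y'\|>\rho$. The balls of radius $\rho/2$ about the null step points are therefore disjoint. They all lie in the ball of radius $D+\rho/2$ about $x$, and comparing volumes gives the second bound. $\square$

We arrive at Theorem 5.8 of [8], now with a bound on the number of main iterations.

**THEOREM 5.4.** *Let $f_1,f_2:\mathbb{R}^n\to\mathbb{R}$ be convex, let $\delta,\varepsilon>0$, and assume A1 and A2. Put $f_*=\min_{\mathcal F_0}f$. Then Algorithm 4.2 stops after at most*

$$1+\frac{f(x_0)-f_*}{m\eta}=1+\frac{16RM^2\,(f(x_0)-f_*)}{m\,r^3\varepsilon_1\delta^3}$$

*main iterations, each of them finite. At the final point $x^*$ there are*

$$\xi_1^*\in\partial_\varepsilon f_1(x^*)\quad\text{and}\quad\xi_2^*\in\partial_\varepsilon f_2(x^*)\qquad\text{with}\qquad\|\xi_1^*-\xi_2^*\|<\delta .$$

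*Proof.* The minimum $f_*$ exists by A1 and the continuity of $f$. By (5), each serious step lowers $f$ by at least $m\eta$, so there are at most $(f(x_0)-f_*)/(m\eta)$ serious steps. By Theorem 5.3, each main iteration ends with a serious step or a STOP. This proves termination and the bound.

If the STOP occurs at Step 0, take $\xi_i^*=g_i$. If it occurs at Step 3, every remaining cut $(\xi,\alpha)\in\mathcal B_i$ has $\alpha\le\varepsilon$, and so $\xi\in\partial_\varepsilon f_i(x^*)$ by (1). This set is convex, so it contains $C_i$ and, in particular, $\xi_i^*$. $\square$

## 6 Conclusions

We have reproved the finite termination of PBDC at an approximately $\varepsilon$-critical point under the original assumptions A1 and A2. The proof is simpler than that of [8] in both of its main parts.

First, [8, Lemma 5.5] follows a hypothetical infinite sequence of failed stopping tests until $t_{\max}$ approaches $t_{\min}$ and the deletions cease. Lemma 5.2 replaces this analysis with an estimate at a single iteration, which shows that no test fails.

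Second, [8, Lemma 5.6] shows that $t$ is eventually constant, bounds the linearization errors, and passes to the limit in the directions and model values along nested subsequences. Theorem 5.3 needs only a fixed decrease in $t$ and a comparison of two null steps. The resulting bound on null steps is exponential in $n$, and we do not claim that any of the bounds is sharp.

The proof also simplifies the method. Under A1 and A2, Step 3 can be replaced by the single instruction STOP without changing any iteration point. The bundle deletion, the norm minimization problem and the update of $t_{\max}$ are then unnecessary. This conclusion relies on valid Lipschitz constants and is not asserted when $L_1$ or $L_2$ is underestimated.
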